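# Minimum height decision trees are hard to approximate for the rotations of a single word

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a binary word of length $n$, one wants to determine an unknown rotation of it by reading as few letters as possible. This is a case of the minimum height decision tree problem in which all objects are alike and all tests are alike. We show that, for every $\delta>0$, it has no polynomial time $(1-\delta)\ln n$-approximation algorithm unless P = NP, so the greedy algorithm remains asymptotically optimal. Assuming NP $\not\subseteq$ BPP, the same threshold holds for the instances invariant under any efficiently constructible family of permutation groups of polynomial order. This includes triply transitive groups, whereas quadruply transitive instances can be solved exactly in polynomial time.

*Keywords:* Decision trees; Hardness of approximation; Hidden shift; Permutation groups

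## 1. Introduction

An instance of the decision tree problem (DTP) consists of a set $O$ of $n$ objects and a collection $T$ of subsets of $O$, called tests, such that any two objects are separated by some test. A test is true on its members and false on the other objects. A decision tree has a test at each internal node, sends an object left on true and right on false, and must bring different objects to different leaves. The goal is to minimize the height, whose optimal value we denote by $\mathrm{OPT}$.

An instance is *invariant* under a group of permutations of $O$ if the group maps tests to tests. For example, let $u=u_0\cdots u_{n-1}$ be a binary word with $n$ distinct rotations, and put
$$O=\mathbb Z_n,\qquad t_p=\{o\in\mathbb Z_n: u_{p+o}=1\}\quad(p\in\mathbb Z_n).$$
We call this a *cyclic instance*. The unknown object is a rotation of $u$, and a test reads one letter. Thus $\mathrm{OPT}=2$ for $u=1100$ and $\mathrm{OPT}=3$ for $u=1000$.

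The study of the complexity of DTP goes back to Hyafil and Rivest [13]. Always choosing the most balanced test gives ratio $(1+o(1))\ln n$ [3,18]. Laber and Nogueira [14] ruled out ratio $o(\log n)$, unless P = NP, by a reduction from set covering. With the theorem of Dinur and Steurer [10], their reduction rules out $(1-\delta)\ln n$; see Bshouty and Makhoul [5]. Identifying a translate has been studied from the side of query bounds, in the hidden shift problem [7] and in the game of Battleship [9]. Hardness under cyclic symmetry is known for other problems, such as maximum clique [8].

The hard instances of [14] are built from interchangeable copies of an arbitrary set system. They have some symmetry, but the hardness sits inside a copy, where there need be none. We ask how much symmetry the hardness can survive. We have not found this question in the literature.

We prove that the threshold is still $\ln n$ for cyclic instances, unless P = NP (Theorem 1). Under randomized reductions, the same holds for any constructible family of groups of polynomial order (Theorem 2). It follows, assuming NP $\not\subseteq$ BPP, that four is the least degree of transitivity that by itself makes DTP easier (Corollary 2).

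From [14] we keep the use of basis tests for covering, of auxiliary tests contained in them, and of the rightmost path for the lower bound. The new difficulty is that every shift of a test is also a test, and shifts may create cheap covers. We therefore need a version of the partition systems of [11,17,20] that resists all shifts. Section 2 constructs one deterministically, with the optimal constant. Section 3 folds all the tests into one word, and Section 4 treats other groups. Throughout, $\log$ is binary and $[D]=\{1,\dots,D\}$.

## 2. Two ingredients

In this section $D\ge2$ and $0<\varepsilon<1/2$ are fixed, and
$$\kappa=\frac1{\ln(D/(D-1))}\ \ge\ D-1 .$$

### 2.1. Block systems

A *block system* consists of finite sets $J$ of indices, $B$ of blocks and $\Sigma$ of symbols, together with a set $S(j,\beta)\subseteq\Sigma\times[D]$ of *marks* for each $j\in J$ and $\beta\in B$. The second entry of a mark is its colour. The marks of $X\subseteq J$ in $\beta$ are the elements of $\bigcup_{j\in X}S(j,\beta)$. We say that $X$ *fills* $\beta$ if these include $(\sigma,1),\dots,(\sigma,D)$ for some $\sigma$. We say that $X$ *clashes* in $\beta$ if two of them have the same symbol and different colours.

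**Lemma 1.** *From a 3-CNF formula of sufficiently large size $L$ one can compute, in polynomial time, a block system and an integer $k$ with $L\le k\le |J|$ such that:*

1. *for each $j$, the average of $|S(j,\beta)|$ over the blocks is at most $D/k$;*
2. *if the formula is satisfiable, some set of $k$ indices fills every block;*
3. *otherwise, every $X\subseteq J$ clashes in at most a fraction $|X|/(k\log^2L)$ of the blocks.*

It matters that the last bound is linear in $|X|$, since a tree may use many different shifts, each with a very small $X$. The proof combines the expander step of Moshkovitz [19] with the norm and the product argument of Dinur and Steurer [10].

**Proof.** A *projection game* is a biregular bipartite multigraph $(V,W,E)$ with alphabets $\Lambda$ for $V$ and $\Sigma$ for $W$, and a partial map $\pi_e:\Lambda\to\Sigma$ for each edge. Write $v(e)$ and $w(e)$ for the ends of $e$. A labelling satisfies $e$ if $\pi_e$ sends the label of $v(e)$ to that of $w(e)$. The value of the game is the largest fraction of edges that can be satisfied.

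Moshkovitz and Raz [21] proved the following, for an absolute constant $C$ and any $\eta=\eta(L)\in(0,1/2)$. The formula can be turned into a projection game with at most $(L/\eta)^C$ edges and alphabets of size at most $\exp(\eta^{-C})$, in time polynomial in these bounds. The value is $1$ if the formula is satisfiable and at most $\eta$ otherwise. We take $\eta=(\log L)^{-\alpha}$ for a small constant $\alpha>0$. Taking disjoint copies, we may assume $|V|\ge L$.

For a game $G$ and $f:V\times\Lambda\to\mathbb R_{\ge0}$, define
$$\bar f(v)=\sum_a f(v,a),\qquad Gf(w,\sigma)=\mathop{\mathbb E}_{e\ni w}\ \sum_{a:\,\pi_e(a)=\sigma}f(v(e),a),$$
with norms $\|\bar f\|^2=\mathbb E_v\bar f(v)^2$ and $\|Gf\|^2=\mathbb E_w\sum_\sigma Gf(w,\sigma)^2$. Call $G$ *$\rho$-sound* if $\|Gf\|\le\rho\|\bar f\|$ for all such $f$.

*Making the game sound.* Put $\theta=\eta^{1/4}$. By taking a power of an explicit expander [1], we obtain a regular multigraph on $V$ of degree $\Delta=\theta^{-O(1)}$ whose averaging operator $A$ has norm at most $\theta$ on functions of mean zero.

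Define a new game $G$ on $V$ and $W$. A label of $v$ is a tuple $(a_1,\dots,a_\Delta)$ of old labels, one for each neighbour $v_i$ of $v$ in the expander. For each $i$ and each old edge $e$ at $v_i$, join $v$ to $w(e)$ by an edge that projects the tuple to $\pi_e(a_i)$. This game is biregular, and its alphabets have size at most $L$ if $\alpha$ is small.

A perfect labelling of the old game gives one of $G$. Conversely, given a labelling of $G$, let each $v'$ adopt the label proposed by a random pair $(v,i)$ with $v_i=v'$. The expected fraction of satisfied edges is unchanged. So $G$ has value at most $\theta^4$ in the unsatisfiable case.

In that case $G$ is $3\theta$-sound. To see this, let $\|\bar f\|=1$ and write $f=f_1+f_2$, where $f_1$ is the restriction of $f$ to the vertices with $\bar f(v)\le1/\theta$. The function $\theta f_1$ is a random partial labelling, so $\sum_\sigma G(\theta f_1)(w,\sigma)\le1$ for each $w$. Hence
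$$\|G(\theta f_1)\|^2\le\mathbb E_w\max_\sigma G(\theta f_1)(w,\sigma)\le\theta^4,$$
and $\|Gf_1\|\le\theta$. Next, $\bar f_2\le\theta\bar f_2^{\,2}$ pointwise, so $\mathbb E\bar f_2\le\theta$. The sum $\sum_\sigma Gf_2(w,\sigma)$ is at most the average of $A\bar f_2(v(e))$ over the old edges $e$ at $w$. By convexity,
$$\|Gf_2\|\le\|A\bar f_2\|\le\mathbb E\bar f_2+\theta\|\bar f_2\|\le2\theta .$$

*Products.* In the product of two games, vertices, edges and labels are pairs, and projections act coordinatewise. If $G_1$ is $\rho_1$-sound and $G_2$ is $\rho_2$-sound, their product is $\rho_1\rho_2$-sound. Indeed, let $f'=\sum_{a_1}f$, and let each operator act on its own coordinates. Applying the soundness of $G_1$ for each fixed $(w_2,\sigma_2)$, and then that of $G_2$ for each fixed $v_1$, gives
$$\|G_1G_2f\|^2\le\rho_1^2\,\mathbb E_{v_1}\|G_2f'(v_1,\cdot)\|^2\le\rho_1^2\rho_2^2\|\bar f\|^2 .$$
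We replace $G$ by a constant power of itself. It then has polynomial size, has value $1$ in the satisfiable case, and is $\rho$-sound with $\rho=1/(D^2\log^2L)$ in the unsatisfiable case.

*The blocks.* In this final game let $k=|V|$ and $J=V\times\Lambda$. A block is a sequence $\beta=(e_1,\dots,e_D)$ of edges with a common end in $W$, repetitions allowed. Put
$$S((v,a),\beta)=\{(\pi_{e_d}(a),d): v(e_d)=v\text{ and }\pi_{e_d}(a)\text{ is defined}\}.$$
In a uniformly random block each $v(e_d)$ is uniform on $V$, which gives item 1. A perfect labelling gives item 2.

For item 3, at most $\rho|X|$ vertices occur in more than $1/\rho$ members of $X$. A random block meets such a vertex with probability at most $D\rho|X|/k$. Let $f$ be the indicator of the members of $X$ on the other vertices, so that $\|\bar f\|^2\le|X|/(\rho k)$. For $d\ne d'$, the edges $e_d,e_{d'}$ are independent given their end in $W$. Hence the probability that these members produce marks $(\sigma,d)$ and $(\sigma,d')$ for some $\sigma$ is at most $\|Gf\|^2\le\rho|X|/k$. The probability of a clash is therefore at most $\big(D+\binom D2\big)\rho|X|/k\le D^2\rho|X|/k$. ∎

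We use the unsatisfiable case in the following form.

**Lemma 2.** *Let the formula be unsatisfiable, and let $\tau=O(k\log L)$. Divide a sequence of at most $\tau$ indices, repetitions allowed, into groups. Give each group a uniformly distributed block, with any dependence between groups. Let $\ell$ be the sum, over the terms $j$ of the sequence, of the number of marks of $j$ in the block of its group. If $L$ is large, then with probability at least $\varepsilon/3$ no group clashes in its block and $\ell\le(1+\varepsilon)D\tau/k$.*

**Proof.** By item 1 and Markov's inequality, the bound on $\ell$ holds with probability at least $\varepsilon/(1+\varepsilon)\ge\varepsilon/2$. By item 3, some group clashes with probability at most $\tau/(k\log^2L)=o(1)$. ∎

### 2.2. Colourings that resist shifts

**Lemma 3.** *Given a sufficiently large $N$ and a set of at most $N^{\varepsilon/5}$ names $\nu$, one can compute, deterministically and in time $N^{O(1)}$, colourings $P_\nu:\mathbb Z_N\to[D]$ with the following property. Let $\ell\le(1-\varepsilon)\kappa\ln N$. For any names $\nu_1,\dots,\nu_\ell$, any $g_1,\dots,g_\ell\in\mathbb Z_N$ and any assignment $c$ of colours to names, at least two elements $x\in\mathbb Z_N$ satisfy*
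$$P_{\nu_i}(x+g_i)\ne c(\nu_i)\qquad(1\le i\le\ell).\tag{1}$$

As in the work of Naor, Schulman and Srinivasan [22], we distribute the constraints among small tables. Here the distribution must be decided from the shifted position alone, and we do this by hashing the position modulo a prime $s$. Shifts that are congruent modulo $s$ defeat the hash. However, there can be only a few large families of such shifts, and we can afford to redirect them to a second modulus.

Put $\lambda=\ln N$. Let $r$ and $K$ be the powers of two with $\sqrt\lambda\le r<2\sqrt\lambda$ and $\lambda^6\le K<2\lambda^6$. Set
$$b=(1-\varepsilon/2)\lambda/r=\Theta(\sqrt\lambda),\qquad z=\lfloor(1-\varepsilon/4)\kappa b\rfloor .$$
Choose a set $\mathcal P$ of $r$ primes in $[e^b/2,e^b]$, which exists by the prime number theorem, and a prime $s\in[N^{\varepsilon/4},2N^{\varepsilon/4}]$. For large $N$ we have $\lambda^4<p<s$ for all $p\in\mathcal P$.

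**Fact 1.** *For each $p\in\mathcal P$ one can compute, in time $N^{O(1)}$, a table $\phi_p:[K]\times\mathbb Z_p\to[D]$ with the following property. For every $Z\subseteq[K]\times\mathbb Z_p$ with $|Z|\le z$ and every $c:Z\to[D]$, some $y\in\mathbb Z_p$ satisfies $\phi_p(h,y+g)\ne c(h,g)$ for all $(h,g)\in Z$.*

**Proof.** Fix $Z$ and $c$. Each translate $Z+(0,y)$ meets at most $z^2$ translates, so we can select at least $p/z^2$ disjoint ones. In a random table, each selected $y$ works independently with probability at least $(1-1/D)^z\ge e^{-(1-\varepsilon/4)b}$. They all fail with probability at most $\exp(-e^{\varepsilon b/4}/(2z^2))$.

There are at most $(1+KpD)^z=e^{O(b^2)}=N^{O(1)}$ pairs $(Z,c)$, so the expected number of pairs for which all selected $y$ fail is less than one. Given part of the table, each failure probability is an explicit product. The method of conditional expectations therefore finds a table in polynomial time. ∎

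For hashing we use the quadratic character $\chi$ modulo $s$, as in [2,12]. For a non-residue $a$ and $g\in\mathbb Z_s$, consider the *sign* $\chi((x+g)^2-a)\in\{\pm1\}$ as a function of a uniform $x\in\mathbb Z_s$.

**Fact 2.** *Let $F$ be a function of the signs of $h$ distinct pairs $(a,g)$. Its expectation differs from its expectation under independent fair signs by at most $2^{h+1}h\max|F|/\sqrt s$.*

**Proof.** The polynomials $(x+g)^2-a$ are monic, irreducible and distinct. Weil's bound [16, Theorem 5.41] gives $|\sum_x\chi(f(x))|\le(\deg f-1)\sqrt s$ for a nonconstant monic squarefree $f$. So each nonempty product of the signs has mean at most $2h/\sqrt s$ in absolute value. By Fourier expansion, each sign pattern has probability within $2h/\sqrt s$ of $2^{-h}$. ∎

**Proof of Lemma 3.** *The construction.* For each name $\nu$ and each $\mu\in\{0,\dots,K-1\}$ we define functions of period $s$,
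$$Q_\nu:\mathbb Z\to[K],\qquad R_{\nu,\mu}:\mathbb Z\to\mathcal P,\qquad H_{\nu,\mu}:\mathbb Z\to[K].$$
Each function receives its own set of $\log K$ or $\log r$ non-residues $a$. Its value at $y$ is obtained by reading the signs $\chi(y^2-a)$ as binary digits. This uses $O(N^{\varepsilon/5}K\log K)=o(s)$ non-residues, so there are enough.

For $0\le y<N$, let $q=Q_\nu(y)$ if $Q_\nu(y)\le\lambda^4$, and $q=1$ otherwise. Then put
$$\mu=y\bmod q,\qquad p=R_{\nu,\mu}(y),\qquad P_\nu(y)=\phi_p\big(H_{\nu,\mu}(y),\,y\bmod p\big).$$

*Classes and cells.* Consider a system (1). We may assume that the pairs $(\nu_i,g_i)$ are distinct. As $x$ runs through $0,\dots,N-1$, each $x+g_i$ wraps around at most once. So there is an interval $I$ of at least $N/(\ell+1)$ values of $x$ on which $(x+g_i)\bmod N=x+a_i$, for fixed integers $a_i$ with $|a_i|<N$.

The product of the nonzero numbers $|a_i-a_{i'}|$ is $e^{O(\lambda^3)}$, while $\operatorname{lcm}(1,\dots,\lfloor\lambda^4\rfloor)=e^{\Omega(\lambda^4)}$. Hence some positive integer $q_0\le\lambda^4$ divides none of them.

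Put $i$ and $i'$ in the same *class* if $\nu_i=\nu_{i'}$ and $a_i\equiv a_{i'}\pmod s$. A class is *heavy* if it has more than $\lambda^{1/8}$ members, and *light* otherwise. There are $O(\lambda^{7/8})$ heavy classes. Let $\mu_i=a_i\bmod q_0$ if the class of $i$ is heavy, and $\mu_i=0$ otherwise. Divide each class into *cells* according to $\mu_i$. Heavy classes break into singletons, so every cell has at most $\lambda^{1/8}$ members.

*Choosing $x$ modulo $s$.* Let $x_0\in\mathbb Z_s$ be uniform. For a class $C$ and a cell $U$, and any member $i$ of each, put
$$Q_C=Q_{\nu_i}(x_0+a_i),\qquad R_U=R_{\nu_i,\mu_i}(x_0+a_i),\qquad H_U=H_{\nu_i,\mu_i}(x_0+a_i).$$
These random variables read pairwise disjoint sets of signs. For $p\in\mathcal P$, let $Y_p$ be the total size of the cells with $R_U=p$. We claim that some $x_0$ has the following properties:

- (a) $Q_C=q_0$ for every heavy class;
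- (b) $Q_C>\lambda^4$ for every light class;
- (c) the values $H_U$ are distinct;
- (d) $Y_p\le z$ for every $p$.

Note that $z-\ell/r\ge\varepsilon\kappa\lambda/(4r)-1=\Omega(\sqrt\lambda)$. Let $\xi$ be the indicator of (a), and let
$$\Phi=\#\{\text{light }C:Q_C\le\lambda^4\}+\#\{\{U,U'\}:U\ne U',\,H_U=H_{U'}\}+\sum_{p\in\mathcal P}\Big(\frac{Y_p-\ell/r}{z-\ell/r}\Big)^4 .$$
If $\Phi<1$, then (b), (c) and (d) hold.

Suppose first that the signs are independent and fair. Then $Y_p$ is a sum of independent terms in $[0,\lambda^{1/8}]$, with mean $\ell/r$ and variance $v\le\lambda^{1/8}\ell/r=O(\lambda^{5/8})$. Its fourth central moment is at most $3v^2+\lambda^{1/4}v=O(\lambda^{5/4})$. Therefore
$$\mathbb E\Phi\le\frac{\ell\lambda^4}K+\frac{\ell^2}K+O\Big(\frac{r\lambda^{5/4}}{\lambda^2}\Big)=o(1).$$
Moreover, $\xi$ is independent of $\Phi$, and $\mathbb E\xi\ge K^{-O(\lambda^{7/8})}=N^{-o(1)}$. Thus $\mathbb E[\xi(1-\Phi)]\ge N^{-o(1)}$.

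Expanding the fourth powers writes $\xi(1-\Phi)$ as a sum of $\lambda^{O(1)}$ terms. Each is bounded by $\lambda^{O(1)}$ and depends on $O(\lambda^{7/8}\log\lambda)=o(\lambda)$ signs. By Fact 2, passing to the true signs changes the expectation by at most $N^{o(1)}/\sqrt s\le N^{-\varepsilon/8+o(1)}$. The expectation stays positive, so some $x_0$ has $\xi=1$ and $\Phi<1$. This proves the claim.

*Choosing $x$.* Let $x\in I$ satisfy $x\equiv x_0\pmod s$ and $x\equiv0\pmod{q_0}$. By (a) and (b), the value $\mu$ computed in the definition of $P_{\nu_i}(x+a_i)$ is $\mu_i$. So, if $U$ is the cell of $i$ and $p=R_U$,
$$P_{\nu_i}(x+a_i)=\phi_p\big(H_U,\,(x+a_i)\bmod p\big).$$
For each $p$, the pairs $(H_U,a_i\bmod p)$ arising in this way form a set of size at most $z$, by (d). By (c), such a pair determines its cell, and hence the forbidden colour $c(\nu_i)$. Fact 1 gives a residue of $x$ modulo $p$ that meets all these constraints.

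The moduli $s$, $q_0$ and $p\in\mathcal P$ are pairwise coprime. Their product is at most
$$2N^{\varepsilon/4}\lambda^4e^{rb}=2\lambda^4N^{1-\varepsilon/4}\le|I|/2 .$$
By the Chinese remainder theorem, $I$ contains at least two solutions. ∎

Taking one name and the largest colour class gives the following consequence.

**Corollary 1.** *For fixed $D$ and $\varepsilon$ and all large $N$, one can construct, deterministically in time $N^{O(1)}$, a set of at least $N/D$ elements of $\mathbb Z_N$ such that covering $\mathbb Z_N$ requires more than $(1-\varepsilon)\kappa\ln N$ of its translates.*

The constant is optimal, since $\lfloor\kappa\ln N\rfloor+1$ greedily chosen translates of any such set suffice. Random sets are known to be inefficient for covering [4]. For $D=2$, the character sum argument of [12] gives half of the bound of Corollary 1 for the quadratic residues.

## 3. Cyclic instances

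We now define the reduction. Fix $0<\varepsilon<1/5$ and $D=\lceil1/\varepsilon\rceil$, and apply Lemma 1 to a formula of size $L$. Identify $B$ with $\mathbb Z_{|B|}$. Choose a prime $N$ between $(|J||B||\Sigma|)^{5/\varepsilon}$ and twice this number, and apply Lemma 3 with the set of names $B\times\Sigma$.

Let $Y=\mathbb Z_{|B|}\times\mathbb Z_N$, which we identify with $\mathbb Z_{|B|N}$ by the Chinese remainder theorem. For $j\in J$ define the *basis set*
$$A_j=\{(\beta,x)\in Y: P_{(\beta,\sigma)}(x)=d\text{ for some }(\sigma,d)\in S(j,\beta)\}.$$
For each of the $\lceil\log|Y|\rceil$ binary digits, define an *auxiliary set* consisting of the elements of $A_j$ in which that digit is $1$. Such digit tests also appear in [15].

Let $M$ be the least power of two such that $M/4-1$ is at least the number of basis and auxiliary sets. We arrange subsets of $Y$ in rows $0,\dots,M-1$:

- rows $0,\dots,M/2$ are equal to $Y$;
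- the basis and auxiliary sets are placed, one per row, among rows $M/2+2,M/2+4,\dots,M-2$;
- all other rows are empty.

The word $u$ has length $n=M|Y|$. For $0\le i<M$ and $y\in Y$, its letter $u_{i+My}$ is $1$ exactly when $y$ belongs to row $i$. It is computed in polynomial time, and for large $L$
$$\ln n\le(1+\varepsilon)\ln N=O(\log L).\tag{2}$$

**Fact 3.** *The residue of the unknown object modulo $M$ can be found with $2\log M$ tests.*

**Proof.** All odd rows beyond $M/2$ are empty. Hence $u_p=u_{p+1}=1$ exactly when $p\bmod M<M/2$. Two tests therefore decide whether the residue lies in any prescribed cyclic interval of length $M/2$, and binary search applies. ∎

**Lemma 4.** *If the formula is satisfiable, then the rotations of $u$ are distinct and $\mathrm{OPT}\le k+O(\log n)$.*

**Proof.** Write the object as $o=o_0+My$ with $0\le o_0<M$, and find $o_0$ by Fact 3. The test $t_{i-o_0}$ now tells whether $y$ belongs to row $i$.

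Let $X$ be a set of $k$ indices that fills every block. The sets $A_j$, $j\in X$, cover $Y$. Indeed, given $(\beta,x)$, take a symbol $\sigma$ that occurs in $\beta$ with all $D$ colours. Some member of $X$ has the mark $(\sigma,P_{(\beta,\sigma)}(x))$. So at most $k$ tests find a basis set containing $y$, and its auxiliary sets then reveal the digits of $y$. ∎

Put $\tau=\lfloor(1-3\varepsilon)k\ln N\rfloor$. Since $(1-\varepsilon)D\le D-1\le\kappa$, we have
$$(1+\varepsilon)D\tau/k\le(1-\varepsilon)^2D\ln N\le(1-\varepsilon)\kappa\ln N.\tag{3}$$

**Lemma 5.** *If the formula is unsatisfiable and $L$ is large, no tree of height at most $\tau$ identifies the objects.*

**Proof.** Consider only the objects $My$, $y\in Y$. On such an object, the test $t_{i+Mg}$ asks whether $y+g$ belongs to row $i$. In a tree of height at most $\tau$, follow the path that goes left at tests with $i\le M/2$ and right at all other tests.

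Every object $My$ agrees with this path at the tests of rows $0,\dots,M/2$ and of the empty rows. Each remaining row is contained in a basis set. So there are at most $\tau$ pairs $(j_i,g_i)$ such that $My$ follows the whole path whenever
$$y+g_i\notin A_{j_i}\quad\text{for all }i.\tag{4}$$

Write $g_i=(h_i,g_i')\in\mathbb Z_{|B|}\times\mathbb Z_N$, and group the terms $j_i$ by the value of $h_i$. Choose $\beta$ uniformly, and give the group with value $h$ the block $\beta+h$. By Lemma 2 and (3), we can fix $\beta$ so that no group clashes and the total number of marks is at most $(1-\varepsilon)\kappa\ln N$.

For $y=(\beta,x)$, condition (4) says that
$$P_{(\beta+h_i,\sigma)}(x+g_i')\ne d\qquad\text{for all }i\text{ and all }(\sigma,d)\in S(j_i,\beta+h_i).$$
Different groups involve different names, and no group clashes. Thus each name occurs with only one forbidden colour. By Lemma 3 there are two solutions $x$, so two objects reach the same leaf. ∎

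We can now prove the main result.

**Theorem 1.** *Let $0<\delta<1$. If DTP on cyclic instances has a polynomial time $(1-\delta)\ln n$-approximation algorithm, then P = NP.*

**Proof.** Take $\varepsilon=\delta/5$. We decide a formula of large size $L$ as follows.

*Step 1:* Construct the word $u$ and the threshold $\tau$.

*Step 2:* If two rotations of $u$ coincide, reject.

*Step 3:* Run the approximation algorithm on the cyclic instance of $u$.

*Step 4:* Accept if the resulting tree has height at most $\tau$, and reject otherwise.

By Lemma 5, unsatisfiable formulas are rejected. By Lemma 4, a satisfiable formula passes Step 2. Using (2) and $k\ge L$, the height obtained at Step 3 is then at most
$$(1-5\varepsilon)\ln n\cdot\big(k+O(\log n)\big)\le(1-4\varepsilon+o(1))\,k\ln N\le\tau .$$
So the formula is accepted. ∎

The reduction uses composite lengths $n$. We do not know whether Theorem 1 holds for words of prime length.

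## 4. Other groups

Call a family of permutation groups *constructible* if, given $L$, one can compute in time $L^{O(1)}$ generators of a member whose degree is between $L$ and $L^{O(1)}$. In this section the tests are listed explicitly and may form several orbits. The group may be supplied with the instance.

**Theorem 2.** *Let $0<\delta<1$, and let $\mathcal G$ be a constructible family. Suppose that DTP has a polynomial time $(1-\delta)\ln n$-approximation algorithm on the instances invariant under a member of $\mathcal G$.*

1. *If the members of degree $n$ have order $n^{O(1)}$, then NP $\subseteq$ BPP.*
2. *If they have order $\exp(\log^{O(1)}n)$, then every problem in NP has a bounded-error randomized quasi-polynomial time algorithm.*

**Proof.** Take $\varepsilon=\delta/5$, $D=\lceil1/\varepsilon\rceil$ and the block system of Lemma 1. Construct $\Gamma\in\mathcal G$ acting on a set $O$ of size $n$, with $k^{4/\varepsilon}\le n\le L^{O(1)}$. For each $y\in O$ choose, uniformly and independently, a block $\beta_y$ and a map $\psi_y:\Sigma\to[D]$. The basis sets are
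$$A_j=\{y\in O:\psi_y(\sigma)=d\text{ for some }(\sigma,d)\in S(j,\beta_y)\}.$$
Define auxiliary sets by binary digits as before. Let $T$ consist of all images of the basis and auxiliary sets under $\Gamma$. The construction takes time polynomial in $L$ and $|\Gamma|$.

If the formula is satisfiable, the covering argument of Lemma 4 shows that $T$ separates the objects and that $\mathrm{OPT}\le k+\lceil\log n\rceil$.

Suppose it is unsatisfiable, and put $\tau=\lfloor(1-3\varepsilon)k\ln n\rfloor$. Fix $\tau$ pairs $(j_i,\gamma_i)\in J\times\Gamma$, and call $x\in O$ *free* if it lies in none of the sets $\gamma_i(A_{j_i})$.

For a given $x$, group the terms $j_i$ by the point $y=\gamma_i^{-1}(x)$, and give that group the block $\beta_y$. Apply Lemma 2 and (3), with $n$ in place of $N$. With probability at least $\varepsilon/3$, no group clashes and there are at most $(1-\varepsilon)\kappa\ln n$ marks. Given such blocks, $x$ is free if at most that many independent values $\psi_y(\sigma)$ each avoid one colour. Hence
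$$\Pr[x\text{ is free}]\ge(\varepsilon/3)\,n^{-(1-\varepsilon)}.$$

This event depends only on the choices made at the points $\gamma_i^{-1}(x)$. That set of points meets the corresponding set of $x'$ for at most $\tau^2$ objects $x'$. We can therefore select at least $n/\tau^2$ objects whose events are independent. By the Chernoff bound, fewer than two of them are free with probability at most $\exp(-\Omega(n^\varepsilon/\tau^2))$.

There are $(|J||\Gamma|)^\tau=\exp(\tau\log^{O(1)}n)$ choices of the pairs, and $\tau^3\le n^{3\varepsilon/4}\ln^3n$. So, with probability $1-o(1)$, every choice leaves two free objects. In that event, two objects follow the rightmost path of any tree of height at most $\tau$.

We now decide the formula as in Theorem 1. We reject if $T$ does not separate the objects, and otherwise compare the height of the approximate solution with $\tau$. ∎

Call an instance *$h$-transitive* if it is invariant under a group that is transitive on ordered $h$-tuples of distinct objects.

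**Corollary 2.** *Let $0<\delta<1$.*

1. *DTP on 3-transitive instances has no polynomial time $(1-\delta)\ln n$-approximation algorithm unless NP $\subseteq$ BPP.*
2. *The same ratio is excluded for the instances invariant under any constructible family of 2-transitive groups, none of which contains the alternating group of its degree, unless NP has bounded-error randomized quasi-polynomial time algorithms.*
3. *DTP can be solved exactly in polynomial time on instances invariant under the alternating group, and on all 4-transitive instances.*

**Proof.** For item 1, apply Theorem 2 to the groups $\mathrm{PGL}_2(q)$, $q$ prime, acting on the projective line. They are 3-transitive, of degree $q+1$ and order $q^3-q$.

For item 2, Pyber [23] proved that a 2-transitive group of degree $n$ not containing the alternating group has order $n^{O(\log^2n)}$. So the second part of Theorem 2 applies.

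For item 3, the classification of finite simple groups implies that a 4-transitive group of degree $n>24$ contains the alternating group [6]. Instances with $n\le24$ can be solved exhaustively. For $n\ge3$, the alternating group is transitive on the subsets of each size. Thus $T$ consists of all subsets whose sizes lie in some set $\mathcal S$, and the optimal height $F(a)$ for a set of $a$ remaining objects depends only on $a$. We have $F(1)=0$ and
$$F(a)=1+\min_i\max\{F(i),F(a-i)\},$$
where $i$ ranges over the integers $0<i<a$ for which $\mathcal S$ meets $[i,\,n-a+i]$. This recurrence gives an optimal tree in polynomial time. ∎

## References

[1] N. Alon, Explicit expanders of every degree and size, Combinatorica 41 (2021) 447–463.

[2] N. Alon, O. Goldreich, J. Håstad, R. Peralta, Simple constructions of almost $k$-wise independent random variables, Random Structures Algorithms 3 (1992) 289–304.

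[3] E.M. Arkin, H. Meijer, J.S.B. Mitchell, D. Rappaport, S. Skiena, Decision trees for geometric models, Internat. J. Comput. Geom. Appl. 8 (1998) 343–364.

[4] B. Bollobás, S. Janson, O. Riordan, On covering by translates of a set, Random Structures Algorithms 38 (2011) 33–67.

[5] N.H. Bshouty, W. Makhoul, On polynomial time constructions of minimum height decision tree, Proc. ISAAC 2018; arXiv:1802.00233.

[6] P.J. Cameron, Finite permutation groups and finite simple groups, Bull. London Math. Soc. 13 (1981) 1–22.

[7] A.M. Childs, R. Kothari, M. Ozols, M. Roetteler, Easy and hard functions for the Boolean hidden shift problem, Proc. TQC 2013; arXiv:1304.4642.

[8] B. Codenotti, I. Gerace, S. Vigna, Hardness results and spectral techniques for combinatorial problems on circulant graphs, Linear Algebra Appl. 285 (1998) 123–142.

[9] L. Crombez, G.D. da Fonseca, Y. Gerard, Efficient algorithms for Battleship, arXiv:2004.07354.

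[10] I. Dinur, D. Steurer, Analytical approach to parallel repetition, Proc. STOC 2014, 624–633.

[11] U. Feige, A threshold of $\ln n$ for approximating set cover, J. ACM 45 (1998) 634–652.

[12] R.L. Graham, J.H. Spencer, A constructive solution to a tournament problem, Canad. Math. Bull. 14 (1971) 45–48.

[13] L. Hyafil, R.L. Rivest, Constructing optimal binary decision trees is NP-complete, Inform. Process. Lett. 5 (1976) 15–17.

[14] E.S. Laber, L.T. Nogueira, On the hardness of the minimum height decision tree problem, Discrete Appl. Math. 144 (2004) 209–212.

[15] R. Li, P. Liang, S. Mussmann, A tight analysis of greedy yields subexponential time approximation for uniform decision tree, Proc. SODA 2020; arXiv:1906.11385.

[16] R. Lidl, H. Niederreiter, Finite Fields, second ed., Cambridge University Press, 1997.

[17] C. Lund, M. Yannakakis, On the hardness of approximating minimization problems, J. ACM 41 (1994) 960–981.

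[18] M.Ju. Moshkov, Greedy algorithm of decision tree construction for real data tables, Transactions on Rough Sets I (2004) 161–168.

[19] D. Moshkovitz, Parallel repetition from fortification, Proc. FOCS 2014, 414–423.

[20] D. Moshkovitz, The projection games conjecture and the NP-hardness of $\ln n$-approximating set-cover, Theory Comput. 11 (2015) 221–235.

[21] D. Moshkovitz, R. Raz, Two-query PCP with subconstant error, J. ACM 57 (2010), Article 29.

[22] M. Naor, L.J. Schulman, A. Srinivasan, Splitters and near-optimal derandomization, Proc. FOCS 1995, 182–191.

[23] L. Pyber, On the orders of doubly transitive permutation groups, elementary estimates, J. Combin. Theory Ser. A 62 (1993) 361–366.
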